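\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Structural Entropy at Every Scale: Tight Bounds from Conductance and from the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structural entropy measures the information in a graph that no encoding tree can remove. Li \cite{L2020} proved the lower bound $\cH\geq\Phi\cdot(\cH^1-1)$, where $\Phi$ is the conductance and $\cH^1$ is the entropy of the stationary distribution, and asked for better bounds. We give a bound $\Psi$ that is stronger on every graph and is {\it tight up to an absolute constant on every simple graph}:
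\[
\Phi\cdot\bigl(\cH^1-\log_2(e/2)\bigr)\leq\Psi\leq\cH\leq12\,\Psi .
\]
Here $\Psi$ integrates, over all scales, the least average conductance of a partition at that scale. The constant $\log_2(e/2)$ is optimal. For weighted graphs on at most $n$ vertices, the largest ratio $\cH/\Psi$ is $\Theta(\log\log n/\log\log\log n)$. We also prove a {\it Cheeger inequality for structural entropy}: a semidefinite relaxation $\Lambda$ of $\Psi$ satisfies $\Lambda\leq\cH\leq C\sqrt{\Lambda\cH^1}$ on every weighted graph, and both sides are tight. The ratio $\Lambda/\cH^1$ decides both whether a sequence of simple graphs is almost completely compressible and whether it is almost incompressible.
\end{abstract}

\section{Introduction}

Shannon's entropy \cite{S1948} assigns an amount of information to a probability distribution. Brooks \cite{B2003} asked for a comparable measure for structures. The answer of Li and Pan \cite{LP2016} places the vertices of a graph $G$ at the leaves of a tree, and measures the information needed to locate the next vertex of a random walk when the current one is known. The minimum over all trees is the {\it structural entropy} $\cH(G)$. The tree of height one gives the Shannon entropy $\cH^1(G)$ of the stationary distribution.

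Any tree bounds $\cH(G)$ from above. A lower bound must account for all trees at once. Li \cite[Theorem 4.1]{L2020} proved that every connected graph satisfies
\begin{equation}\label{eq:li}
\cH(G)\geq\Phi(G)\cdot(\cH^1(G)-1),
\end{equation}
where $\Phi(G)$ is the conductance. He deduced an upper bound on the {\it compressing ratio} $\rho(G)=1-\cH(G)/\cH^1(G)$, and posed the problem of improving (\ref{eq:li}) \cite[Section 6.3]{L2020}.

Pan, Zheng and Fan \cite{PZF2021} identified structural entropy with a logarithmic version of Dasgupta's cost \cite{D2016} and found the optimal trees of cliques. Pan, Fan, Long and Zheng \cite{PFLZ2025} approximated their cost function on expander-like and well-clustered graphs. The closest later statement we know of is \cite[Lemma 3]{Z2025}, which asserts $\cH(G)\geq\Phi(G)\cH^1(G)$. That inequality needs an additive correction, since stars violate it. We determine the optimal correction below.

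The present paper replaces (\ref{eq:li}) by lower bounds that come with converses. Several ingredients are borrowed. Integrating conductance over scales goes back to Lov\'asz and Kannan \cite{LK1999}. Slicing the cost of a tree by cluster size is used in \cite{CC2017,RP2016}. Randomly shifted geometric scales are a standard device, see \cite{GK1998,DL2005}. Our spectral argument at a single scale adapts the trace method of Arora, Barak and Steurer \cite{ABS2010}, developed further in \cite{S2010,OW2012}. We prove the versions that we need.

Sections \ref{sec:challenges} and \ref{sec:overview} describe the difficulties and the results. Section \ref{sec:profiles} defines two profiles of a graph and proves the lower bounds. Sections \ref{sec:partition} and \ref{sec:cheeger} prove the converses, and Section \ref{sec:compress} treats the compressing ratio. Section \ref{sec:limits} gives the extremal examples, and Section \ref{sec:con} concludes.

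\section{The Challenges of Bounding Structural Entropy}\label{sec:challenges}

Conductance records a single cut. If two copies of $K_n$ are joined by an edge, the right side of (\ref{eq:li}) tends to $0$, while the structural entropy has order $\log n$ (see Lemma \ref{lem:degree}). A tight bound must therefore see all parts of the graph and all cluster sizes.

We will optimize each cluster size separately. The best partitions at different sizes need not be nested, so a converse has to bound the price of assembling them into a tree. Unequal degrees are the main obstacle, because the cost of an edge is measured relative to the degrees of its own endpoints. In simple graphs we overcome this by showing that the lower bound already pays for the degrees. In weighted graphs a loss is unavoidable, and we find its order.

\section{Overview of the Results}\label{sec:overview}

Logarithms written $\log$ have base $2$, and $C$ denotes an absolute constant. We omit $G$ from the notation. Definitions \ref{def:kappa} and \ref{def:lambda} introduce the {\it partition profile} $\kappa(t)$ and its semidefinite relaxation $\lambda(t)$, with integrals $\Psi$ and $\Lambda$. We prove the following.

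\begin{enumerate}
\item[(1)] Every weighted graph satisfies $\cH\geq\Psi\geq\Phi\cdot(\cH^1-\log(e/2))$. The constant $\log(e/2)=0.442\ldots$ is optimal (Theorem \ref{thm:lower}).

\item[(2)] Every simple graph satisfies $\cH\leq12\Psi$, and every regular graph satisfies $\cH\leq e\Psi$ (Theorem \ref{thm:simple}). Over weighted graphs with at most $n$ vertices, the supremum of $\cH/\Psi$ is $\Theta(\log\log n/\log\log\log n)$ (Theorems \ref{thm:weighted} and \ref{thm:gap}).

\item[(3)] Every weighted graph satisfies $\Lambda\leq\cH\leq C\sqrt{\Lambda\cH^1}$. Every simple graph satisfies the finer estimate
\[
\int_0^\infty\lambda(t)\,dt\ \leq\ \cH\ \leq\ C\int_0^\infty\sqrt{\lambda(t)}\,dt
\]
(Theorems \ref{thm:lower} and \ref{thm:cheeger}).

\item[(4)] For simple graphs with $n\to\infty$, we have $\rho\to1$ if and only if $\Lambda/\cH^1\to0$, and $\rho\to0$ if and only if $\Lambda/\cH^1\to1$ (Theorem \ref{thm:compress}).
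\end{enumerate}

\section{Structural Entropy and Profiles of Graphs}\label{sec:profiles}

\subsection{Structural entropy}

A graph $G=(V,E)$ is connected, undirected and loopless, with $n\geq2$ vertices and positive edge weights $w_{xy}$. It is {\it simple} if all weights are $1$. Let $d_x$ be the weighted degree, $\vol(G)=\sum_xd_x$, and $\pi(x)=d_x/\vol(G)\leq1/2$. We call $\pi(S)$ the {\it mass} of $S\subseteq V$, and write $\bar S=V\setminus S$ and $\ell(S)=\log(1/\pi(S))$.

Let $(X,Y)$ be one step of the stationary random walk, so that $\Pr[X=x,Y=y]=w_{xy}/\vol(G)$. Put
\[
Q(A,B)=\Pr[X\in A,\,Y\in B],\qquad V_t=\{x:\ell(x)\geq t\}.
\]
We write $\E[Z;A]$ for $\E[Z\mathbf 1_A]$. Then
\[
\cH^1=\E\,\ell(X)=\int_0^\infty\pi(V_t)\,dt,\qquad
\Phi=\min_{\emptyset\neq S\subsetneq V}\frac{Q(S,\bar S)}{\min\{\pi(S),\pi(\bar S)\}}.
\]
The normalized Laplacian $\mathcal L$ has eigenvalues $0=\mu_1<\mu_2\leq\dots\leq\mu_n$.

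\begin{definition}(Structural entropy, Li and Pan \cite{LP2016})
An encoding tree $T$ is a family of nonempty subsets of $V$, any two nested or disjoint, which contains $V$ and all singletons. Let $S^-$ be the parent of $S\in T\setminus\{V\}$. Then
\[
\cH^T=\sum_{S\in T\setminus\{V\}}Q(S,\bar S)\,\bigl(\ell(S)-\ell(S^-)\bigr),\qquad \cH=\min_T\cH^T.
\]
\end{definition}

Let $x\vee y$ be the smallest member of $T$ containing $x$ and $y$. Telescoping along the path from $\{x\}$ to $x\vee y$ gives the known formula \cite{L2020,PZF2021}
\begin{equation}\label{eq:lca}
\cH^T=\E\,[\ell(X)-\ell(X\vee Y)].
\end{equation}
We call $\ell(x)-\ell(x\vee y)$ the {\it cost} of the ordered edge $(x,y)$.

\subsection{Partition profile and semidefinite profile}

\begin{definition}(Partition profile)\label{def:kappa}
For real $t$, a $t$-partition is a partition $\cP$ of $V_t$ into blocks of mass at most $2^{-t}$. Define
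\[
\kappa(t)=\min_{\cP}\sum_{S\in\cP}Q(S,\bar S),\qquad\Psi=\int_0^\infty\kappa(t)\,dt.
\]
\end{definition}

We fix minimizers $\cP_t$, piecewise constant in $t$, and write $\cP_t(x)$ for the block containing $x\in V_t$.

\begin{definition}(Semidefinite profile)\label{def:lambda}
A $t$-embedding is a family of Euclidean vectors $(v_x)_{x\in V}$, of length $1$ on $V_t$ and zero elsewhere, such that $\sum_x\pi(x)v_xv_x^{\top}\preceq2^{-t}I$. Define
\[
\lambda(t)=\min_v\tfrac12\,\E\|v_X-v_Y\|^2,\qquad\Lambda=\int_0^\infty\lambda(t)\,dt.
\]
\end{definition}

Put $R_{xy}=\sqrt{\pi(x)\pi(y)}\,\langle v_x,v_y\rangle$. The constraints say that $0\preceq R\preceq2^{-t}I$ and $R_{xx}=\pi(x)\mathbf 1[x\in V_t]$. The objective is
\begin{equation}\label{eq:energy}
\tfrac12\,\E\|v_X-v_Y\|^2=\pi(V_t)-\E\langle v_X,v_Y\rangle=\tr(\mathcal LR).
\end{equation}
So $\lambda(t)$ is the value of a semidefinite program in one $n\times n$ matrix. Both profiles vanish for $t\leq0$ and for $t>\max_x\ell(x)$. They are nondecreasing on each interval on which $V_t$ is constant.

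\begin{lemma}(Basic properties)\label{lem:basic}
\begin{enumerate}
\item[(1)] $Q(V_t,\bar V_t)\leq\lambda(t)\leq\kappa(t)\leq\pi(V_t)$.
\item[(2)] $\E|\ell(X)-\ell(Y)|\leq2\Lambda$.
\item[(3)] $\Psi\geq1$ and $\Lambda\geq1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1). An edge leaving $V_t$ has $\|v_x-v_y\|=1$, which gives the first inequality. Assigning orthonormal vectors to the blocks of a $t$-partition gives a $t$-embedding with the same objective value. This gives the second. The third follows from $Q(S,\bar S)\leq\pi(S)$.

For (2). The left side equals $2\int_0^\infty Q(V_t,\bar V_t)\,dt$.

For (3). For an edge $xy$ let $m=(\ell(x)+\ell(y))/2\geq1$. The mean of $m$ over $(X,Y)$ is $\cH^1$. Since $\pi(x)+\pi(y)\geq2^{1-m}$, the endpoints can share a block of $\cP_t$ only if $t\leq m-1$. Integrating (\ref{eq:energy}) gives $\Psi\geq1$.

For a $t$-embedding with $x,y\in V_t$, testing $R$ on the indicator of $\{x,y\}$ gives $2^{-m}(1+\langle v_x,v_y\rangle)\leq2^{-t}$. Hence in all cases $\langle v_x,v_y\rangle\leq\min\{1,(2^{m-t}-1)_+\}$. The integral of this bound over $t>0$ is $m-2+\log e$. So $\Lambda\geq2-\log e>1/2$.
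\end{proof}

\subsection{General lower bounds of structural entropy}

\begin{theorem}(Lower bounds)\label{thm:lower}
Every graph satisfies:
\begin{enumerate}
\item[(1)] $\cH\geq\Psi\geq\Lambda$.
\item[(2)] $\Psi\geq\Phi\cdot(\cH^1-\log(e/2))$.
\item[(3)] $\Lambda\geq\mu_2\cdot(\cH^1-\log e)$.
\end{enumerate}
For every $c<\log(e/2)$, some simple graph has $\cH<\Phi\cdot(\cH^1-c)$.
\end{theorem}
\begin{proof}
For (1). Let $T$ be an encoding tree and $t>0$. The sets $S\in T$ with $\ell(S^-)<t\leq\ell(S)$ lie in $V_t$, and each vertex of $V_t$ belongs to exactly one of them. So they form a $t$-partition, and
\[
\cH^T=\int_0^\infty\sum_{S:\ \ell(S^-)<t\leq\ell(S)}Q(S,\bar S)\,dt\geq\Psi.
\]
Lemma \ref{lem:basic} gives $\Psi\geq\Lambda$.

For (2). We have $\kappa(t)\geq\Phi\sum_{S\in\cP_t}\min\{\pi(S),1-\pi(S)\}$. For $t\geq1$ the sum is $\pi(V_t)$. For $0<t<1$ we have $V_t=V$. The sum is then $1$, unless some block $S_0$ has mass above $1/2$, in which case it is $2(1-\pi(S_0))$. In both cases it is at least $2-2^{1-t}$. Finally, $\int_0^1(2^{1-t}-1)\,dt=\log(e/2)$.

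For (3). Since $\mathcal L\succeq\mu_2(I-\sqrt\pi\sqrt\pi^{\top})$, Equation (\ref{eq:energy}) gives $\lambda(t)\geq\mu_2(\pi(V_t)-2^{-t})$. Integrate over $t>0$.

For the last assertion, take the star with $m$ leaves, which has $\Phi=1$. Let $T$ add the leaves to the center one at a time. By (\ref{eq:lca}), as $m\to\infty$,
\[
\cH^1-\cH^T=\frac1m\sum_{i=1}^m\log\frac{2m}{m+i}\ \longrightarrow\ \int_0^1\log\frac2{1+z}\,dz=\log\frac e2.\qedhere
\]
\end{proof}

\subsection{Random grids of scales}

Let $\xi$ be uniform in $[0,1)$, and let $1/\eps$ be a positive integer. Put $\Gamma_\eps=\{e^{\xi+i\eps}:i\in\mathbb Z\}$. The {\it $\eps$-bands} are the sets $W_t=\{x:t\leq\ell(x)<te^\eps\}$ for $t\in\Gamma_\eps$.

\begin{lemma}(Grid lemma)\label{lem:grid}
\begin{enumerate}
\item[(1)] For measurable $f\geq0$, we have $\E_\xi\sum_{t\in\Gamma_\eps}tf(t)=\eps^{-1}\int_0^\infty f(t)\,dt$.
\item[(2)] $\E_\xi\E[\ell(X);\ X,Y\text{ lie in different $\eps$-bands}]\leq4\Lambda/\eps$.
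\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is a change of variables. For (2), let $a\leq b$ be the values of $\ell$ at the ends of an edge, and let $z=\ln(b/a)$. The ends lie in different bands with probability
\[
\min\{1,z/\eps\}\leq\frac{\min\{1,z\}}{\eps}\leq\frac{2(1-e^{-z})}{\eps}=\frac{2(b-a)}{\eps b}.
\]
Multiply by $b$ and apply Lemma \ref{lem:basic} (2).
\end{proof}

\section{The Partition Profile Determines Structural Entropy}\label{sec:partition}

\subsection{Simple graphs}

\begin{lemma}(Nesting lemma)\label{lem:nest}
Let $L\geq\max_x\ell(x)$ and $c\geq1$, and let $p$ be a measurable function. Suppose that for each $u\in(0,L)$ there is a partition $\cR_u$ of $V$ which separates $X$ from $Y$ with probability at most $p(u)$, and whose non-singleton blocks satisfy $\ell(S)\geq L-cu$. Then
\[
\cH+L-\cH^1\leq ce\int_0^Lp(u)\,du.
\]
\end{lemma}
\begin{proof}
Let $\Gamma=\Gamma_1\cap(0,L)$. For each $u\in\Gamma$ take the common refinement of all $\cR_{u'}$ with $u\leq u'\in\Gamma$. The blocks of these refinements, together with $V$, form an encoding tree. The singletons occur because $\cR_u$ has no larger block when $cu<1$.

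For an edge $xy$, let $u$ be the largest point of $\Gamma$ at which $\cR_u$ separates it. Then $L-\ell(x\vee y)\leq ceu$. Indeed, this is trivial if $eu\geq L$, and otherwise $x\vee y$ lies in a block of $\cR_{eu}$. By (\ref{eq:lca}), $\cH+L-\cH^1\leq ce\sum_{u\in\Gamma}up(u)$. Now average over $\xi$.
\end{proof}

For a simple graph we set
\[
L=\log\vol(G),\qquad M=L-\cH^1=\E\log d_X.
\]
Then $L\geq\max_x\ell(x)$. Also $L\leq2\cH^1$, because $L$ is the Shannon entropy of the pair $(X,Y)$.

\begin{lemma}(Degree lemma)\label{lem:degree}
Every simple graph satisfies $M\leq3\Lambda+12\log e$ and $M\leq3\Psi+\frac32\log e$.
\end{lemma}
\begin{proof}
Let $u>0$ and $t=L-u$. Take a $t$-embedding and put $K=\langle v_X,v_Y\rangle$. Since all weights are $1$,
\[
\E[d_Xd_YK^2]\leq\vol(G)\tr(R^2)\leq\vol(G)\,2^{-t}=2^u.
\]
Let $A_u$ be the event $d_Xd_Y\geq2^{3u/2}$. Then $\E[K^2;A_u]\leq2^{-u/2}$ and $\int_0^\infty\Pr[A_u]\,du=4M/3$. As $K\leq1$,
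\begin{equation}\label{eq:K}
1-\E K\geq\Pr[A_u]-\E[K;A_u].
\end{equation}

For an optimal embedding, the left side is $1-\pi(V_t)+\lambda(t)$, whose integral over $u>0$ is $M+\Lambda$. By Cauchy--Schwarz, $\E[K;A_u]\leq2^{-u/4}$. Hence $M+\Lambda\geq4M/3-4\log e$.

For the embedding given by $\cP_t$, the left side of (\ref{eq:K}) has integral $M+\Psi$, and $K\in\{0,1\}$. If $K=1$ then $2\sqrt{d_Xd_Y}\leq d_X+d_Y\leq2^u$, which is compatible with $A_u$ only when $u\geq4$. Hence
\[
M+\Psi\geq\frac{4M}3-\int_4^\infty2^{-u/2}\,du=\frac{4M}3-\frac{\log e}2.\qedhere
\]
\end{proof}

\begin{theorem}(Partition principle for simple graphs)\label{thm:simple}
Every simple graph satisfies $\Psi\leq\cH\leq12\Psi$. Every regular graph, weighted or not, satisfies $\cH\leq e\Psi$.
\end{theorem}
\begin{proof}
For any $L\geq\max_x\ell(x)$, let $\cR_u$ be $\cP_{L-u}$ completed by singletons. It separates $X$ from $Y$ with probability $\kappa(L-u)+1-\pi(V_{L-u})$. Lemma \ref{lem:nest} with $c=1$ gives
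\[
\cH\leq e\Psi+(e-1)(L-\cH^1).
\]
For a regular graph take $L=\log n=\cH^1$. For a simple graph take $L=\log\vol(G)$. Lemma \ref{lem:degree} and $\Psi\geq1$ then give
\[
\cH\leq\bigl(e+(e-1)(3+\tfrac32\log e)\bigr)\Psi<12\Psi.\qedhere
\]
\end{proof}

The theorem has a dual form. It shows that the conductance bound becomes tight once conductance may depend on the vertex and on the scale.

\begin{corollary}(Local conductance)
Call a measurable $\varphi:V\times(0,\infty)\to[0,1]$ admissible if $Q(S,\bar S)\geq\sum_{x\in S}\pi(x)\varphi(x,t)$ whenever $\pi(S)\leq2^{-t}$. Every admissible $\varphi$ satisfies
\[
\cH\geq\sum_x\pi(x)\int_0^{\ell(x)}\varphi(x,t)\,dt.
\]
In a simple graph, some admissible $\varphi$ makes the right side at least $\cH/24$.
\end{corollary}
\begin{proof}
Summing over the blocks of $\cP_t$ shows that the right side is at most $\Psi$.

For the converse we use an expansion move, as in \cite{BVZ2001}. Write $Q=Q_0+Q_1$, where $Q_0$ counts the edges inside blocks of $\cP_t$. Set $\varphi(x,t)=Q_1(x,V)/(2\pi(x))$, so that the right side equals $\Psi/2$. If $\pi(S)\leq2^{-t}$, then removing $S$ from the old blocks and making it a new block gives another $t$-partition. Optimality yields $Q_1(S,S)\leq2Q_0(S,\bar S)$. Hence $Q_1(S,V)\leq2Q(S,\bar S)$, and $\varphi$ is admissible.
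\end{proof}

\subsection{Weighted graphs}

Lemma \ref{lem:degree} is not available for weighted graphs. We instead let each vertex use its own sequence of scales, with spacing that becomes finer near $\ell(x)$.

\begin{theorem}(Partition principle for weighted graphs)\label{thm:weighted}
For every graph and every integer $J\geq2$,
\[
\cH\leq11J\,\Psi+J^{-J}\cH^1.
\]
In particular, $\cH/\Psi=O(\log\log n/\log\log\log n)$.
\end{theorem}
\begin{proof}
Let $\eps_j=J^{-j}$ for $0\leq j\leq J$. The grids $\Gamma_{\eps_j}$, taken with a common $\xi$, are nested. Let $t_j(x)$ be the largest point of $\Gamma_{\eps_j}$ not exceeding $\ell(x)$. Then $\ell(x)-t_j(x)\leq\eps_j\ell(x)$.

Give $x$ an increasing list of scales. Stage $0$ consists of $t_0(x)$. For $1\leq j\leq J$, stage $j$ consists of the points of $\Gamma_{\eps_j}$ in $(t_{j-1}(x),t_j(x)]$. The codeword of $x$ is the sequence of pairs $(t,\cP_t(x))$ along this list. The sets of vertices whose codewords have a given prefix, together with the singletons, form an encoding tree. If the codewords of $x$ and $y$ agree up to and including an entry of scale $t$, then $\ell(x\vee y)\geq t$.

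We bound the cost of an ordered edge $(x,y)$.

{\it Case 1: the codeword of $x$ is a prefix of that of $y$.} The cost is at most $\ell(x)-t_J(x)\leq\eps_J\ell(x)$. This case contributes at most $J^{-J}\cH^1$ to (\ref{eq:lca}).

Otherwise, let the first entry of $x$ not matched by $y$ have scale $t$ and stage $j$. Put $i=\max\{j-1,0\}$.

{\it Case 2: $t_i(x)\neq t_i(y)$.} The cost is at most $\eps_i\ell(x)$. This is trivial for $i=0$, and for $i\geq1$ the codewords agree through the scale $t_i(x)$. By Lemma \ref{lem:grid} (2), summed over $0\leq i<J$, this case contributes at most $4J\Lambda$ on average over $\xi$.

{\it Case 3: $t_i(x)=t_i(y)$.} Then $y\notin\cP_t(x)$. Otherwise $\ell(y)\geq t$, the two lists would agree through $t$, and the entry would be matched. If $j=0$, the cost is at most $\ell(x)\leq et$. If $j\geq1$, put $\delta=\ln(\ell(x)/t)$, so that $0\leq\delta<\eps_{j-1}$. The preceding scale is $te^{-\eps_j}$, so the cost is at most $te^\delta-te^{-\eps_j}\leq(2\delta+\eps_j)t$.

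Sum these bounds over all possible $j$ and $t$. By Lemma \ref{lem:grid} (1), the average cost of $(x,y)$ from Case 3 is at most
\[
\int_0^{\ell(x)}\mathbf 1[y\notin\cP_t(x)]\,\Bigl(e+\sum_{1\leq j\leq J:\ \delta<\eps_{j-1}}\bigl(2\delta/\eps_j+1\bigr)\Bigr)\,dt.
\]
The numbers $\delta/\eps_j$ in the sum form a geometric progression with ratio $J$ and largest term below $J$. So the bracket is at most $e+5J$, and Case 3 contributes at most $(e+5J)\Psi$.

Adding the three cases proves the inequality. For the last assertion, take the least $J\geq2$ with $J^J\geq\log n$, and use $\cH^1\leq\log n$ and $\Psi\geq1$.
\end{proof}

\section{A Cheeger Inequality for Structural Entropy}\label{sec:cheeger}

\subsection{From vectors to partitions}

The first lemma is a form of the trace method of \cite{ABS2010,S2010,OW2012}. We state it so that it covers conductance close to $1$ as well as conductance close to $0$.

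\begin{lemma}(Trace lemma)\label{lem:trace}
Let $\emptyset\neq U\subseteq V$, with $\pi(x)\geq p>0$ on $U$. Let $\omega$ be a symmetric nonnegative matrix on $U$ with $\sum_y\omega(x,y)\leq\pi(x)$. Let $a,r>0$ and $0<\phi\leq1$. Suppose that:
\begin{enumerate}
\item[(i)] $\sum_{x,y\in S}\omega(x,y)\leq(1-\phi)\pi(S)$ for all $S\subseteq U$ of mass at most $r$;
\item[(ii)] some $t$-embedding has $\sum_{x,y\in U}\omega(x,y)\langle v_x,v_y\rangle\geq a\,\pi(U)$.
\end{enumerate}
Then for every integer $k\geq1$,
\[
2^ta^{2k}\leq\frac{(1-\phi^2)^k}p+\frac8{r\phi^2}.
\]
\end{lemma}
\begin{proof}
Let $Pf(x)=\pi(x)^{-1}\sum_y\omega(x,y)f(y)$. This operator is self-adjoint on $L^2(U,\pi)$ and is a contraction on $L^1(U,\pi)$. Put $\beta=\sqrt{1-\phi^2}$.

Let $f\geq0$ have $\|f\|_2=1$ and support of mass at most $r$. Applying (i) to the level sets of $f^2$ gives
\[
m:=\sum_{x,y}\omega(x,y)\min\{f(x),f(y)\}^2\leq1-\phi.
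\]
The same sum with $\max$ is at most $2-m$. By Cauchy--Schwarz, $\langle f,Pf\rangle\leq\sqrt{m(2-m)}\leq\beta$. For signed $f$ we have $|\langle f,Pf\rangle|\leq\langle|f|,P|f|\rangle$. So the compression of $P$ to any set of mass at most $r$ has norm at most $\beta$.

Now let $f\geq0$ with $\|f\|_1\leq1$, and let $g=Pf$. The functions $f'=(f-2/r)_+$ and $g'=(g-2/r)_+$ each have support of mass at most $r/2$. Therefore
\[
\|g\|_2^2=\langle g,Pf\rangle\leq\langle g',Pf'\rangle+4/r\leq\beta\|f\|_2\|g\|_2+4/r,
\]
which implies $\|g\|_2^2\leq\beta^2\|f\|_2^2+8/r$. Iterating from $f_x=\mathbf 1_x/\pi(x)$, we obtain
\[
\tr P^{2k}=\sum_{x\in U}\pi(x)\|P^kf_x\|_2^2\leq\pi(U)\Bigl(\frac{\beta^{2k}}p+\frac8{r\phi^2}\Bigr).
\]

The symmetric matrix $N_{xy}=\omega(x,y)/\sqrt{\pi(x)\pi(y)}$ is similar to $P$. Let $R_U$ be the principal submatrix on $U$ of the matrix $R$ of the embedding. Then $0\preceq R_U\preceq2^{-t}I$, $\tr R_U\leq\pi(U)$ and $\tr(NR_U)\geq a\pi(U)$. Jensen's inequality in an eigenbasis of $N$ gives
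\[
2^{-t}\tr P^{2k}\geq\tr(N^{2k}R_U)\geq\frac{(\tr NR_U)^{2k}}{(\tr R_U)^{2k-1}}\geq a^{2k}\pi(U).\qedhere
\]
\end{proof}

\begin{lemma}(Rounding lemma)\label{lem:round}
Let $t,u>0$, and let $W$ be a set of vertices with $t\leq\ell(x)\leq t+u$. Then $W$ has a partition into blocks with $\ell(S)\geq t-3u$ such that
\[
\Pr[X,Y\in W\text{ lie in different blocks}]\leq16\sqrt{\lambda(t)\pi(W)}+8\cdot2^{-u/2}\pi(W).
\]
\end{lemma}
\begin{proof}
Let $\emptyset\neq U\subseteq W$ and $\eta=\lambda(t)/\pi(U)+2^{-u}$. We claim that some nonempty $S\subseteq U$ of mass at most $2^{3u-t}$ has $Q(S,U\setminus S)\leq4\sqrt\eta\,\pi(S)$.

If $\eta\geq1/16$, any singleton will do. Suppose that $\eta<1/16$, so that $u>4$, and that no such $S$ exists. Let $\omega$ agree with $Q$ off the diagonal of $U\times U$, and let $\omega(x,x)=Q(x,\bar U)$. Then (i) of Lemma \ref{lem:trace} holds with $\phi=4\sqrt\eta$ and $r=2^{3u-t}$. An optimal $t$-embedding has
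\[
\sum_{x,y\in U}\omega(x,y)\langle v_x,v_y\rangle=\pi(U)-\tfrac12\sum_{x,y\in U}Q(x,y)\|v_x-v_y\|^2\geq(1-\eta)\pi(U).
\]
Take $p=2^{-t-u}$ and $k=\lceil u/(4\eta)\rceil\leq u/(2\eta)$. Since $1-\eta\geq2^{-2\eta}$, the trace lemma gives
\[
2^{-2u}\leq(1-\eta)^{2k}\leq2^u(1-16\eta)^k+\frac{2^{-3u}}{2\eta}\leq2^{-3u}+\frac{2^{-2u}}2.
\]
This is false for $u>4$, and the claim follows.

Start from $U_1=W$. Repeatedly remove such a set $S_i$ from the remaining set $U_i$. The probability in the statement is
\[
2\sum_iQ(S_i,U_i\setminus S_i)\leq8\sum_i\pi(S_i)\Bigl(\sqrt{\lambda(t)/\pi(U_i)}+2^{-u/2}\Bigr).
\]
Finally, $\sum_i\pi(S_i)/\sqrt{\pi(U_i)}\leq\int_0^{\pi(W)}z^{-1/2}\,dz=2\sqrt{\pi(W)}$.
\end{proof}

\subsection{From partitions to encoding trees}

\begin{theorem}(Cheeger inequality for structural entropy)\label{thm:cheeger}
\begin{enumerate}
\item[(1)] Every simple graph satisfies $\cH\leq C\int_0^\infty\sqrt{\lambda(t)}\,dt$.
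\item[(2)] Every graph satisfies $\cH\leq C\sqrt{\Lambda\cH^1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1). Let $0<u<L$ and $t=L-u$. Apply Lemma \ref{lem:round} to $W=V_t$ and complete the partition by singletons. The hypothesis of Lemma \ref{lem:nest} holds with $c=4$ and
\[
p(u)=2(1-\pi(V_t))+16\sqrt{\lambda(t)}+8\cdot2^{-u/2}.
\]
Thus $\cH\leq4e\,(2M+16\int\sqrt\lambda+16\log e)$. Now use Lemma \ref{lem:degree} and $1/2\leq\Lambda\leq\int\sqrt\lambda$.

For (2). Let $\eps_j=2^{-j}$ for $j\geq0$. Apply Lemma \ref{lem:round} to each $\eps_j$-band $W_t$, with $u=2\eps_jt$. This gives a partition $\cR_j$ of $V$ such that $\ell(x)-\ell(S)\leq8\eps_j\ell(x)$ whenever $x\in S\in\cR_j$. For large $j$, all its blocks are singletons. Form an encoding tree from $V$ and the common refinements of $\cR_0,\dots,\cR_j$, for all $j$.

If $\cR_j$ is the first partition that separates $x$ from $y$, then the cost of $(x,y)$ is at most $16\eps_j\ell(x)$. Hence
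\begin{equation}\label{eq:stages}
\cH\leq16\sum_{j\geq0}\eps_j\,\E[\ell(X);\ \cR_j\text{ separates }X,Y].
\end{equation}
Fix $j$ and write $\eps=\eps_j$. By Lemma \ref{lem:grid} (2), edges between different bands contribute at most $\min\{\cH^1,4\Lambda/\eps\}\leq2\sqrt{\Lambda\cH^1/\eps}$ to the expectation, on average over $\xi$. Edges inside bands contribute at most
\[
\sum_{t\in\Gamma_\eps}et\Bigl(16\sqrt{\lambda(t)\pi(W_t)}+8\cdot2^{-\eps t}\pi(W_t)\Bigr).
\]
We have $\sum_tt\,\pi(W_t)\leq\cH^1$. By Cauchy--Schwarz and Lemma \ref{lem:grid} (1), the average of the last display is at most
\[
16e\sqrt{\Lambda\cH^1/\eps}+8e\,\E\bigl[\ell(X)\,2^{-\eps\ell(X)/e}\bigr].
\]
The series $\sum_j\sqrt{\eps_j}$ converges, and $\sum_j\eps_jz\,2^{-\eps_jz/e}$ is bounded uniformly in $z>0$. So (\ref{eq:stages}) gives $\cH=O(\sqrt{\Lambda\cH^1}+1)$. Since $\Lambda\cH^1\geq1/2$, part (2) follows.
\end{proof}

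For symmetric graphs the semidefinite program can be solved explicitly.

\begin{corollary}(Eigenvalue form)
Every vertex-transitive simple graph satisfies
\[
\sum_{k=2}^n\mu_k\log\frac k{k-1}-\log e\ \leq\ \cH\ \leq\ C\sum_{k=2}^n\frac{\sqrt{\mu_k}}k.
\]
The lower bound holds for every regular graph.
\end{corollary}
\begin{proof}
Let the graph be regular and $0<t\leq\log n$. The minimum of $\tr(\mathcal LR)$ subject only to $0\preceq R\preceq2^{-t}I$ and $\tr R=1$ is $\sum_k\mu_kc_k(t)$, where $c_k(t)=2^{-t}\min\{1,(2^t-k+1)_+\}$. This bounds $\lambda(t)$ from below. For $k\geq2$,
\[
\int_0^{\log n}c_k(t)\,dt=\log\frac k{k-1}-\frac{\log e}n.
\]
Since $\sum_k\mu_k=n$, the lower bound follows.

In a vertex-transitive graph, averaging a minimizer over the automorphisms makes its diagonal constant. So $\lambda(t)=\sum_k\mu_kc_k(t)\leq\mu_{\lceil2^t\rceil}$, and Theorem \ref{thm:cheeger} (1) applies.
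\end{proof}

\section{Spectral Principle for the Compressing Ratio}\label{sec:compress}

Recall that $\rho=1-\cH/\cH^1$. Let $\rho^{(2)}\leq\rho$ be the same ratio with the trees restricted to height at most $2$. Define
\[
\sigma=1-\Lambda/\cH^1\in[0,1).
\]

\begin{theorem}(Compressible and incompressible graphs)\label{thm:compress}
\begin{enumerate}
\item[(1)] Every graph satisfies $1-C\sqrt{1-\sigma}\leq\rho\leq\sigma$.
\item[(2)] A simple graph with $\sigma>0$ and $\sigma\cH^1\geq32\log(8/\sigma)$ satisfies $\rho^{(2)}\geq(\sigma/8)^{67/\sigma}$.
\item[(3)] For simple graphs with $n\to\infty$, $\rho\to1$ if and only if $\sigma\to1$, and $\rho\to0$ if and only if $\sigma\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) follows from Theorems \ref{thm:lower} and \ref{thm:cheeger}. Part (3) follows from (1) and (2), because $\cH^1\geq L/2\to\infty$.

For (2). We have $\int_0^L(\pi(V_t)-\lambda(t))\,dt=\sigma\cH^1\geq\sigma L/2$, and the integrand is at most $1$. So for some $t\geq\sigma L/4$ there is a $t$-embedding with $\E\langle v_X,v_Y\rangle\geq\sigma/4$. Put $b=\log(8/\sigma)$ and $\eta=\frac12\,2^{-64b/\sigma}$. The hypothesis gives $t\geq8b\geq24$.

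Choose a maximal family of disjoint sets $S$ with $\pi(S)\leq2^{-t/2}$ and $Q(S,S)>\eta\pi(S)$. Let $B$ be their union. Suppose that $\pi(B)<\sigma/16$. Then Lemma \ref{lem:trace} applies to $U=\bar B$ and the restriction $\omega$ of $Q$, with
\[
a=\sigma/8=2^{-b},\qquad\phi=1-\eta,\qquad r=2^{-t/2},\qquad p=2^{-L}.
\]
Take $k=\lfloor t/(8b)\rfloor\geq t/(16b)$. Then $(1-\phi^2)^k\leq(2\eta)^k\leq2^{-4t/\sigma}\leq2^{-L}$. The lemma yields $2^{3t/4}\leq1+16\cdot2^{t/2}$, which is false for $t\geq24$.

Thus $\pi(B)\geq\sigma/16$. The chosen sets, $V$ and the singletons form a tree $T$ of height $2$. By (\ref{eq:lca}),
\[
\cH^1-\cH^T\geq\frac{\eta\,\pi(B)\,t}2\geq\frac{\eta\sigma^2}{128}\,\cH^1\geq(\sigma/8)^{67/\sigma}\,\cH^1.\qedhere
\]
\end{proof}

\section{Theoretical Limitations of the Profiles}\label{sec:limits}

\subsection{Both sides of the Cheeger inequality are tight}

For $K_n$ we have $\mu_2>1$, so Theorem \ref{thm:lower} gives $\cH/\Lambda\to1$. The square root on the other side is also necessary.

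\begin{proposition}(Subdivided expanders)
For every integer $m\geq1$ there are simple graphs with $\Lambda/\cH^1=O(m^{-2})$ and $\cH/\cH^1=\Omega(m^{-1})$, where the implied constants are absolute.
\end{proposition}
\begin{proof}
Take a cubic graph with edge expansion at least an absolute constant \cite{HLW2006}, and replace each edge by a path of length $m$.

Consider a cut with $c$ edges. One side $S$ contains at most half of the original vertices; call this set of original vertices $A$. Then $|A|=O(c)$. Each path meeting $S$ has an end in $A$ or contains a cut edge. So $S$ has volume at most $2m(3|A|+c)$, and $\Phi=\Omega(1/m)$. Theorem \ref{thm:lower} gives the bound on $\cH$.

Assign orthonormal vectors to the original vertices, and interpolate along each path in $m$ equal steps on a quarter circle. Then $\sum_xd_xv_xv_x^\top\preceq6mI$, and adjacent vectors are at distance $O(1/m)$. Hence $\lambda(t)=O(m^{-2})$ for $0<t\leq L-\log(6m)$, and $\Lambda\leq\log(6m)+O(L/m^2)$. Now take the cubic graph large enough.
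\end{proof}

\subsection{The loss for weighted graphs is necessary}

\begin{theorem}(Weighted gap)\label{thm:gap}
For every integer $J\geq2$ there is a weighted graph with $\log\log n=O(J\log J)$ and $\cH\geq J\Psi/384$. Hence the order $\log\log n/\log\log\log n$ in Theorem \ref{thm:weighted} is optimal.
\end{theorem}
\begin{proof}
{\it The graph.} Let $D=(2J)^{J+1}$, $q=D^D$ and $\gamma=\log q$. The vertices are the words of length $0,\dots,D$ with distinct letters from an alphabet of size $q$. The number $N_i$ of words of length $i$ lies in $[q^i/2,q^i]$. So $\log\log n=O(J\log J)$. The {\it level} of an edge is the larger of the lengths of its endpoints. There are two kinds of edges.
\begin{enumerate}
\item[(i)] A {\it vertical edge} joins a word to an extension by one letter. The vertical edges of each level have equal weights, with sum $1$.
\item[(ii)] A {\it window} is a pair $(a,m)$, where $m\in\{(2J)^j:1\leq j\leq J\}$ and $a\in[0,D/2)$ is a multiple of $2m$. Its {\it links} join each word of length $a+Jm\leq D$ to the word obtained by exchanging the segments in positions $(a,a+m]$ and $(a+m,a+2m]$. The links of a window have equal weights, with sum $1/J$.
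\end{enumerate}
The words of a given length have equal degrees and total volume in $[1,4]$. Also $2D\leq\vol(G)\leq8D$. So a word $x$ of length $i$ satisfies
\begin{equation}\label{eq:levels}
q^{-i}/(8D)\leq\pi(x)\leq q^{-i},\qquad i\gamma\leq\ell(x)\leq(i+1)\gamma.
\end{equation}

{\it Upper bound on $\Psi$.} Let $(h-1)\gamma<t\leq h\gamma$, where $1\leq h\leq D+1$ is an integer. Group the words of length at least $h+1$, if there are any, by the {\it set} of their first $h+1$ letters. Each group has mass at most $(h+1)!/N_{h+1}\leq q^{-h}\leq2^{-t}$. The other words of $V_t$ have length $h-1$ or $h$, and we make them singletons.

The singletons have total boundary weight at most $8$. Vertical edges leaving the groups have weight at most $1$. A link leaves a group only if $a<h+1<a+2m$, which holds for at most one window for each $m$. Such links add at most $2$. Thus $\kappa(t)\leq11/\vol(G)$, and
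\begin{equation}\label{eq:psiup}
\Psi\leq11(D+1)\gamma/\vol(G)\leq12D\gamma/\vol(G).
\end{equation}

{\it Lower bound on $\cH$.} Fix an encoding tree $T$. A {\it token} is a pair $(xy,h)$, where $xy$ is an edge and $h$ is an integer with $\ell(x\vee y)/\gamma\leq h<\mathrm{level}(xy)$. Its weight is $w_{xy}$. By (\ref{eq:levels}), the cost of an edge, oriented from an endpoint of maximum length, is at least $\gamma$ times its number of tokens. So the total weight of all tokens is at most $\cH^T\vol(G)/\gamma$.

Fix a window $(a,m)$. Call a pair of vertices $x,y$ {\it far} if $\ell(x\vee y)\leq(a+1)\gamma$. Let $z$ be a uniform word of length $a+Jm$, and let $z'$ be its neighbor by a link of this window. Let $x$ and $x'$ be the prefixes of $z$ and $z'$ of length $a+m$. Given $x$, the word $x'$ is uniform on at least $(q-D)^m\geq q^m/2$ values. The words that are not far from $x$ lie in one member of $T$ of mass below $q^{-a-1}$. By (\ref{eq:levels}), at most $8Dq^{m-1}$ of them have length $a+m$. So $x,x'$ are far with probability at least $1-16D/q\geq1/2$.

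Join $x$ to $x'$ by the vertical path to $z$, the link $zz'$, and the vertical path to $x'$. The sets $y\vee y'$ for consecutive edges $yy'$ of this path intersect. As they belong to $T$, one of them contains the whole path. So if $x,x'$ are far, then some edge of the path is far.

Let $A$ be the weight of the far vertical edges with level in $(a+m,a+Jm]$, and let $B$ be the weight of the far links of the window. The expected number of far edges on the path is $2A+JB$. Hence $2A+JB\geq1/2$.

Assign the following tokens to the window. From each far link take the $Jm-1\geq Jm/2$ tokens with $a<h<a+Jm$. From each vertical edge counted by $A$ take the $m/2$ tokens with $a<h\leq a+m/2$. Their total weight is at least $\frac m2(A+JB)\geq m/8$.

No token is assigned twice. A link determines its window. For an assigned token of a vertical edge, $\mathrm{level}-h$ lies in $(m/2,Jm)$. These intervals are disjoint for different $m$, and $h$ then determines $a$. For each of the $J$ values of $m$ there are at least $D/(4m)$ windows. Therefore
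\[
\cH^T\geq\frac{JD\gamma}{32\,\vol(G)}.
\]
Together with (\ref{eq:psiup}), this proves the theorem.
\end{proof}

\section{Conclusions and Discussion}\label{sec:con}

Measuring conductance at every scale turns (\ref{eq:li}) into a characterization of structural entropy. The characterization holds within a factor $12$ for simple graphs, and within a factor of the optimal order $\log\log n/\log\log\log n$ for weighted graphs. Its semidefinite relaxation satisfies a Cheeger inequality whose constants do not depend on the graph.

Two questions remain open. The first is to find the optimal constants in Theorem \ref{thm:simple}; we do not claim that $12$ and $e$ are best possible. The second is whether the exponential dependence on $1/\sigma$ in Theorem \ref{thm:compress} (2) is necessary.

\end{document}
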